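\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{A short convergence proof for the relaxed polyblock algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyblock algorithms solve monotonic optimisation problems by shrinking a union of boxes around the feasible set.
Rashwan recently showed that a $\delta$-relaxed variant solves any such problem on $[a,b]\subset\mathbb{R}^n$, up to its tolerances, within $(n^D-1)/(n-1)$ iterations, where $D=\lfloor\delta^{-1}\|b-a\|_1\rfloor+1$.
That proof uses the geometry of the projection to show that each iteration makes progress, and then counts the nodes of a tree recording the whole run.
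We give a shorter, self-contained proof of the same theorem.
Progress follows because two points on a diagonal line are always comparable, and a weight on the current vertices replaces the tree.
The same argument covers arbitrary vertex selection and inexact projections.
\end{abstract}

\section{Introduction}
In monotonic optimisation, the objective and the constraints respect the componentwise order on $\mathbb{R}^n$.
One evaluation therefore gives information about a whole orthant, which makes global optimisation possible without convexity.

\paragraph{Polyblock methods}
Tuy's polyblock outer-approximation algorithm (POA) \cite{tuy2000} covers the feasible set by finitely many boxes and repeatedly cuts an infeasible cone out of them.
It need not terminate, and robust formulations such as \cite{tuy2005} obtain termination from continuity.
Rashwan \cite[Theorem~2]{rashwan} removed the continuity assumption by eroding the constraint set by $\delta$, and gave an explicit iteration bound.
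The resulting solver is applied to learned constraints in \cite{learned}.

\paragraph{The existing proof}
The only proof of this bound known to us is that of \cite{rashwan}.
It first shows that the selected vertex is refined at every iteration except the last, in two cases.
A feasible vertex ends the run because it maximises the objective, and an infeasible vertex is far from its projection by a cone separation property.
It then arranges all vertices ever generated in a tree, bounds the depth of the tree, and uses the fact that refined vertices never return to assign a distinct node to each iteration.
Correctness rests on cone separation, on an invariant keeping vertices out of the interior of the constraint set, and on Tuy's test for redundant vertices.

\paragraph{Contributions}
We prove the theorem, for the same algorithm and with the same bound, by looking at one iteration at a time (Section~\ref{sec:proof}).
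The main simplification is that the bound does not depend on where the projection lands.
The selected vertex and its shifted projection lie on a diagonal line, so one is above the other.
If the vertex is higher it is refined, and otherwise it is pruned.
Either event lowers a non-negative integer weight.
Thus the bound needs no cone separation, no maximality of the selected vertex, no special treatment of the last iteration, and no tree.
For correctness we follow a single feasible point through the run.
This needs only that the vertices are incomparable, and it includes a proof that the redundancy test is safe under partial refinement.

We keep two observations from \cite{rashwan}: refinement lowers the coordinate sum by at least $\delta$, and a candidate lying above a vertex is admissible.
Exponential weights are a standard device for processes that replace an object by boundedly many of lower rank; compare Smullyan's ball game \cite{smullyan} and multiset orderings \cite{dm}.
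For full refinement, incomparability of vertices and the redundancy test are classical \cite{tuy2000}, and have close counterparts in multi-objective optimisation \cite[Section~3]{klv}.
No result of these papers is assumed below.

\section{Preliminaries}
This section restates the problem and the algorithm of \cite{rashwan}.

\paragraph{Notation}
The relations $\leq$ and $<$ on $\mathbb{R}^n$ are required to hold in every component, and minima of vectors are componentwise.
We say that $v$ is \emph{above} $u$, and $u$ is \emph{below} $v$, if $u\leq v$.
We write $\one$ for the all-ones vector, $[n]=\{1,\dots,n\}$, and $P(S)$ for the set of points below some member of $S$.
The vector $\varrho_i(s,z)$ is $s$ with its $i$-th component replaced by $z_i$.
A set is \emph{normal} if it is closed downwards in this order, and \emph{co-normal} if it is closed upwards.

\paragraph{The relaxed problem}
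Let $f:\mathbb{R}^n\to\mathbb{R}$ satisfy $f(u)\leq f(v)$ whenever $u\leq v$.
Let $\cG$ be a closed normal set, let $\cH$ be a co-normal set, and let $a\leq b$ with $a\in\cG$ and $b\in\cH$.
The problem is to maximise $f$ over $\cF:=\cG\cap\cH\cap[a,b]$.
Fix $\delta,\epsilon>0$ and put
$$\cG_\delta:=\cG-\delta\one,\qquad \cF_\delta:=\cG_\delta\cap\cH\cap[a,b].$$
The translate $\cG_\delta$ is closed and normal.
It equals the $L_\infty$-erosion used in \cite{rashwan}, since $v+\delta\one$ is the greatest point of the closed $\delta$-ball about $v$.
A point $\hat z\in\cF$ is \emph{$\delta$-relaxed $\epsilon$-optimal} if $f(\hat z)+\epsilon>f(p)$ for all $p\in\cF_\delta$.

\paragraph{The relaxed algorithm}
Algorithm~\ref{alg} is \cite[Algorithm~2]{rashwan} with its projection and vertex update written out.
Members of $V$ are \emph{vertices}, those in $I$ are \emph{refined}, and the $n$ points $\varrho_i(s,z)$ are the \emph{children} of $s\in I$.

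\begin{algorithm}[h]
\caption{The $\delta$-relaxed POA of \cite{rashwan}}
\label{alg}
Start with $V=\{b\}$, $\hat z=\mathrm{NULL}$ and $\hat f=-\infty$. While $V\neq\emptyset$:
\begin{enumerate}[itemsep=2pt]
\item \emph{Select} $x\in V$ maximising $f$, and put $y=x-(\|x-a\|_\infty+\delta)\one$.
\item \emph{Project}: let $z$ be the greatest point of $\cG_\delta$ on the line segment from $y$ to $x$.
\item \emph{Update}: put $c=\min(z+\delta\one,\,b)$. If $c\in\cH\cap[a,b]$ and $f(c)>\hat f$, set $\hat z\gets c$ and $\hat f\gets f(c)$.
\item \emph{Refine}: with $I=\{s\in V: s>z+\delta\one\}$ and $\bar I=\{s\in V:s\geq z\}$, put
$$W=\{\varrho_i(s,z): s\in I,\ i\in[n],\ \varrho_i(s,z)\notin P(\bar I\setminus\{s\})\}.$$
\item \emph{Prune}: replace $V$ by
$$V'=\{v\in (V\setminus I)\cup(W\cap\cH\cap[a,b]) : f(v)\geq\hat f+\epsilon\}.$$
\end{enumerate}
Return $\hat z$.
\end{algorithm}

By construction, $V$ is a finite subset of $\cH\cap[a,b]$ and $\hat f$ never decreases.
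The point $z$ exists because $\cG_\delta$ is closed and contains $y\leq a-\delta\one$.
Every incumbent $\hat z$ lies in $\cF$, because $c\leq z+\delta\one\in\cG$.
Finally, children lie above $z$, so any vertex above a child belongs to $\bar I$.
For $s\in I$, the redundancy test of step~4 therefore reads
\begin{equation}\label{eq:test}
\varrho_i(s,z)\in W \iff s \text{ is the only member of $V$ above } \varrho_i(s,z).
\end{equation}

\section{Convergence and complexity}\label{sec:proof}
We need one invariant, which is used only for correctness.

\begin{lemma}\label{lem}
Throughout Algorithm~\ref{alg}, distinct members of $V$ are incomparable.
\end{lemma}
\begin{proof}
This holds for $\{b\}$; suppose it holds for $V$.
Each member of $V'$ then lies below exactly one member of $V$: itself if it was carried over, and otherwise its parent, by \eqref{eq:test}.
If $u\leq v$ in $V'$, this member $s$ must be the same for both.
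So either $u=v=s$, or $u$ and $v$ are children of $s$.
Distinct children are incomparable because $s>z$, so $u=v$ in both cases.
\end{proof}

\begin{theorem}[{Rashwan \cite[Theorem~2]{rashwan}}]\label{thm}
Let $D=\lfloor\delta^{-1}\|b-a\|_1\rfloor+1$.
Algorithm~\ref{alg} stops after at most
$$1+n+\dots+n^{D-1}=\frac{n^D-1}{n-1}$$
iterations, where the quotient is read as $D$ if $n=1$.
It returns either a $\delta$-relaxed $\epsilon$-optimal solution or NULL, and in the latter case $\cF_\delta=\emptyset$.
\end{theorem}

\begin{proof}
\emph{The iteration bound.}
Give each $v\in[a,b]$ the weight
$$w(v):=1+n+\dots+n^{\ell(v)},\qquad \ell(v):=\lfloor\delta^{-1}\|v-a\|_1\rfloor,$$
and let $w(V):=\sum_{v\in V}w(v)\geq0$.
Initially $w(V)=w(b)$ is the stated bound, so it suffices to show that every iteration lowers $w(V)$ by at least $1$.

A child of $s\in I$ is obtained by lowering one component of $s$ by more than $\delta$.
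The children lying in $[a,b]$ thus have $\ell\leq\ell(s)-1$, and together weigh at most $n+\dots+n^{\ell(s)}=w(s)-1$.
Hence $w(V')\leq w(V)-|I|$, which settles the case $I\neq\emptyset$.

If $I=\emptyset$, then $x\not>z+\delta\one$.
As $x-z$ is a multiple of $\one$, this means $x\leq z+\delta\one$, and so $x\leq c\leq b$.
Then $c\in\cH\cap[a,b]$, and step~3 leaves $\hat f\geq f(c)\geq f(x)$.
Step~5 prunes $x$, giving $V'\subset V\setminus\{x\}$ and $w(V')\leq w(V)-1$.

\medskip
\emph{Correctness.}
If the output is not as claimed, some $p\in\cF_\delta$ satisfies $f(p)\geq\hat f+\epsilon$ for the final value of $\hat f$, and hence for all earlier values.
Every point of $[p,b]$ then passes the tests of step~5.
We show that there is always a vertex above $p$, contradicting termination.
Initially $b$ is one; suppose that $V$ contains one.

First, $p>z$ is impossible.
If $z=x$, it would put $x$ strictly below another vertex, contrary to Lemma~\ref{lem}.
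If $z\neq x$, the points of the segment just beyond $z$ would lie below $p$, hence in $\cG_\delta$, contrary to step~2.
So we may fix $i$ with $p_i\leq z_i$.

Among the vertices above $p$, choose $s$ maximising $\sum_{j\neq i}s_j$.
If $s\notin I$, then $s\in V'$.
If $s\in I$, consider its child $v=\varrho_i(s,z)\in[p,b]$.
Any vertex $u\geq v$ lies above $p$ and has $u_j\geq s_j$ for all $j\neq i$, so these are equalities by the choice of $s$.
Thus $u$ and $s$ differ in at most one component and are comparable, and Lemma~\ref{lem} gives $u=s$.
By \eqref{eq:test}, $v\in W$, and so $v\in V'$.
In either case $V'$ contains a vertex above $p$.
\end{proof}

The proof also covers the following variations, with the same iteration bound.

\paragraph{Vertex selection}
We never used that $x$ maximises $f$.
Theorem~\ref{thm} therefore holds for any rule selecting $x\in V$ in step~1.

\paragraph{Inexact projections}
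Bisection with tolerance $\tau>0$ returns a point $z\in\cG_\delta$ on the segment such that $z=x$ or $z+\tau\one\notin\cG_\delta$.
We used exactness only to exclude $p>z$ when $z\neq x$.
For $p\in\cF_{\delta+\tau}$ this is still excluded, as it would give $z+\tau\one<p+\tau\one\in\cG_\delta$.
The theorem then holds with $\cF_{\delta+\tau}$ in place of $\cF_\delta$ in both the optimality and the infeasibility guarantee.

\paragraph{Ties}
Another version of \cite{rashwan} keeps only vertices with $f(v)>\hat f+\epsilon$ in step~5, and asks only that $f(\hat z)+\epsilon\geq f(p)$ on $\cF_\delta$.
For that convention, start the correctness argument from $f(p)>\hat f+\epsilon$; nothing else changes.

\section{Conclusions}
The iteration bound for the relaxed POA comes from one dichotomy: the selected vertex is either refined, at a loss of more than $\delta$ in coordinate sum, or pruned by its own candidate.
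The maximality of the projection is needed once, and only for correctness.
We have not improved the bound itself, nor treated the vectorised variant of \cite{rashwan}.
We do not know whether, for each fixed $n$, Algorithm~\ref{alg} admits a bound polynomial in $1/\delta$, as its counterpart with full refinement does \cite{rashwan}.

\begin{thebibliography}{9}
\bibitem{dm}
N.~Dershowitz and Z.~Manna.
Proving termination with multiset orderings.
\emph{Communications of the ACM} 22 (1979), 465--476.

\bibitem{klv}
K.~Klamroth, R.~Lacour and D.~Vanderpooten.
On the representation of the search region in multi-objective optimization.
\emph{European Journal of Operational Research} 245 (2015), 767--778. arXiv:1502.06111.

\bibitem{rashwan}
A.~Rashwan.
Refined outer-approximation algorithms for monotonic optimisation.
arXiv:2608.13694, 2026.

\bibitem{learned}
A.~Rashwan, K.~Briggs, C.~Budd and L.~Kreusser.
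Monotone optimisation with learned projections.
arXiv:2601.20983, 2026.

\bibitem{smullyan}
R.~M.~Smullyan.
Trees and ball games.
\emph{Annals of the New York Academy of Sciences} 321 (1979), 86--90.

\bibitem{tuy2000}
H.~Tuy.
Monotonic optimization: problems and solution approaches.
\emph{SIAM Journal on Optimization} 11 (2000), 464--494.

\bibitem{tuy2005}
H.~Tuy.
Robust solution of nonconvex global optimization problems.
\emph{Journal of Global Optimization} 32 (2005), 307--323.
\end{thebibliography}
\end{document}
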